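# Rate Loss of Linear and Locally Nonlinear Encoders for a Lossless Heegard-Berger Problem with Degraded Reconstruction Sets

Claude

*Autonomous unpublished manuscript*

### Abstract

Benammar and Zaidi determined the minimum rate $R$ at which one message conveys a source pair $(S_1,S_2)$ losslessly to one decoder and $S_2$ to another, under arbitrary side information. We ask how nonlinear the encoder must be. An encoder is called $\ell$-local if it is a sum of terms in a finite abelian group, and a source letter shares a term with at most $\ell-1$ others on average. Linear encoders are $1$-local. We prove that the worst-case ratio of the best $\ell$-local rate to $R$, over finite sources with a given $R$, tends to $1$ if and only if $\ell R\to\infty$. It tends to its largest possible value, $2$, if and only if $\ell R\to0$. For a binary source whose two side information sequences have errors of probability $\varepsilon$ in opposite directions, we find the exact limiting tradeoff: as $\varepsilon\to0$, locality $\varepsilon^{-\beta}$ costs a factor $2-\beta$ for $0\le\beta\le1$. For the same source with $\varepsilon$ fixed, no finite locality is optimal when the terms are added bitwise modulo two.

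## I. Introduction

Lossless source coding with decoder side information usually requires only binning. This is so for one decoder [1], and for several decoders that all want the whole source [2]. Since binning can be done with a random matrix, linear encoders are optimal in these problems [3]. Quantization enters when distortion is allowed, as in the problem of Heegard and Berger [4].

Benammar and Zaidi [5] solved the Heegard-Berger problem in which Decoder 2 wants a component $S_2$ and Decoder 1 wants $S_1$ as well. Closely related earlier results required an ordering of the side information [6]. The formula of [5] contains an auxiliary variable $U_0$, a common description of $S_1$, even when all reconstructions are lossless. However, in each lossless case evaluated in [5], $U_0$ can be taken to be a function of one source letter, so a relabeling followed by linear binning suffices. This raises a question. Can binning always deliver the gain of joint compression, and if not, how many letters must the encoder combine nonlinearly?

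In this work, we study encoders that compute arbitrary functions of small groups of letters and then apply an arbitrary linear map of unlimited length. The extent of the nonlinearity is measured by a parameter $\ell$. The decoders are unrestricted.

First, we treat a binary source in which the two decoders see rare errors in opposite directions. We determine its optimal $\ell$-local rate to first order, uniformly in $\ell$. The converse rests on the fact that a local encoder can hardly distinguish a sparse error pattern from its mirror image. When the two error probabilities are equal, linear encoders obtain no gain at all from joint compression, although unrestricted encoders can nearly halve the rate.

Next, we turn to arbitrary finite sources and show that the worst-case loss is governed by the product $\ell R$. To be nearly optimal for every source, the nonlinearity must extend over many times the number $1/R$ of source letters per transmitted bit. If it extends over a small fraction of that number, it is in the worst case almost useless.

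### A. Outline and Notation

Section II defines local encoders. Section III treats the binary source, and Section IV treats arbitrary sources and discusses related work. The proofs are in the appendices.

Logarithms are binary, $h$ is the binary entropy function, $(x)_+=\max\{x,0\}$, and $\log^+x=(\log x)_+$. We write $[1:n]=\{1,\dots,n\}$, and $x_T$ for the restriction of $x^n$ to $T\subseteq[1:n]$.

## II. Problem Setup and Definitions

Let $(S_1,S_2,Y_1,Y_2)$ be a memoryless source on finite alphabets, and put $S=(S_1,S_2)$.

*Definition 1:* A code of length $n$ consists of a finite abelian group $G$, an encoder $W=f(S^n)\in G$, and two decoders. Decoder 1 estimates $(S_1^n,S_2^n)$ from $(W,Y_1^n)$. Decoder 2 estimates $S_2^n$ from $(W,Y_2^n)$. The rate is $\frac1n\log|G|$, and an error occurs if either estimate is wrong. □

*Definition 2:* Suppose that
$$f(s^n)=\sum_\alpha f_\alpha(s_{T_\alpha}),\qquad T_\alpha\subseteq[1:n],\tag{1}$$
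where the $f_\alpha$ are arbitrary $G$-valued functions. Two distinct indices are *neighbors* if some $T_\alpha$ contains both. Let $d_i$ be the number of neighbors of $i$. For an integer $\ell\ge1$, the encoder is *$\ell$-local* if it has a representation (1) with $\frac1n\sum_i d_i\le\ell-1$. □

A linear encoder over any finite field or ring is $1$-local, even after an arbitrary time-varying relabeling of the letters. Arbitrary processing of blocks of $\ell$ letters, followed by any linear map, is $\ell$-local. Processing by a sliding window of length $w$, followed by any linear map, is $(2w-1)$-local.

*Definition 3:* Let $R$ be the infimum of the rates achievable by sequences of codes with $n\to\infty$ and vanishing error probability. Let $R_\ell$ be the same infimum for $\ell$-local encoders, and $R_\ell^\oplus$ that for $\ell$-local encoders whose groups are of the form $\mathbb F_2^m$. Thus $R\le R_\ell\le R_\ell^\oplus$. □

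By [5, Corollary 1],
$$R=\min_{P_{U_0|S}}\max\big\{H(S_1S_2|Y_1),\ H(S_2|Y_2)+I(U_0;S_1|S_2Y_2)+H(S_1|U_0S_2Y_1)\big\},\tag{2}$$
where $U_0-S-(Y_1,Y_2)$ is a Markov chain. A constant $U_0$ corresponds to *successive* compression of $S_2$ and then $S_1$.

## III. Local Encoders for the Binary Skew Source

Let $S_1=X$ be a fair bit. Obtain $Z_1$ from $X$ by changing a one to a zero with probability $\varepsilon_1$. Obtain $Z_2$ from $X$ by changing a zero to a one with probability $\varepsilon_2$. For $\varepsilon_1=\varepsilon_2$ these channels form the skew-symmetric broadcast channel of [7]. Put
$$a(\varepsilon)=\tfrac12\big[(1+\varepsilon)\log(1+\varepsilon)-\varepsilon\log\varepsilon\big],\qquad a=a(\varepsilon_1)=H(X|Z_1).$$
Let $S_2$ be a bit of entropy $a$, independent of $(X,Z_1,Z_2)$, and set
$$Y_1=(Z_1,S_2),\qquad Y_2=Z_2.$$
We call this the *skew source*. Each decoder lacks $a$ bits per letter, and successive compression has rate $2a$. Formula (2) becomes
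$$R=a+\min_{P_{U|X}}\big[I(U;X|Z_2)+H(X|UZ_1)\big].\tag{3}$$

### A. Main Result

Define
$$\omega=\frac{\varepsilon_2}{2},\qquad \lambda=\frac{\varepsilon_1}{\varepsilon_2}\log\frac1{\varepsilon_1},\qquad B_\ell=\log^+\frac1{\ell\varepsilon_2}.$$
Since $0\le(1+\varepsilon)\log(1+\varepsilon)\le2\varepsilon$ on $[0,1]$,
$$\tfrac\varepsilon2\log\tfrac1\varepsilon\le a(\varepsilon)\le\tfrac\varepsilon2\big(\log\tfrac1\varepsilon+2\big).\tag{4}$$
In particular, $\lambda\omega\le a\le(\lambda+2)\omega$ when $\varepsilon_1\le\varepsilon_2$.

*Theorem 1 (Rate versus locality):* Consider the skew source with $0<\varepsilon_1\le\varepsilon_2<1$ and $\lambda\ge2$. Then
$$a\le R\le a+\omega(\log\lambda+3),\tag{5}$$
and, for every $\ell\ge1$,
$$R_\ell\ge a+\omega\big(\min\{\lambda,B_\ell\}-\log\lambda-4\big),\tag{6}$$
$$R^\oplus_\ell\le a+\omega\big(\min\{\lambda,B_\ell\}+2\log\lambda+9\big).\tag{7}$$
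Consequently, with an absolute implied constant,
$$\frac{R_\ell}{R}=1+\min\Big\{1,\frac{B_\ell}{\lambda}\Big\}+O\Big(\frac{\log\lambda}{\lambda}\Big).$$

**Proof:** See Appendix A.

For equal error probabilities we have $\lambda=\log(1/\varepsilon)$, which gives the following.

*Corollary 1:* Let $\varepsilon_1=\varepsilon_2=\varepsilon\to0$ and $\log\ell/\log(1/\varepsilon)\to\beta\in[0,1]$. Then
$$R_\ell/R\to2-\beta.$$

The next theorem concerns one fixed source.

*Theorem 2 (A fixed source):* Consider the skew source with $\varepsilon_1=\varepsilon_2=\varepsilon\in(0,1)$. Then $R<R_1=2a$. Moreover, for every $\ell\ge1$,
$$R_\ell^\oplus\ge R+\Big(\frac{1-\varepsilon}{2}\Big)^{\ell-1}(2a-R)>R.\tag{8}$$

**Proof:** See Appendix B.

*Remark 1:* The identity $R_1=2a$ holds for all finite abelian groups. No change of field, ring or labeling lets a linear encoder improve on successive compression here. The bound (8) is proved only for the groups $\mathbb F_2^m$. □

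### B. Role of the Random Variable $U_0$

View $X^n$ as a set. The copy held by Decoder 1 misses a few elements, and the copy held by Decoder 2 has a few extra ones. The common description used for (5) is a subset of $X^n$ that omits a fraction $1/\lambda$ of its elements.

This subset supplies almost all the elements that Decoder 1 misses. Yet Decoder 2 can recover it cheaply, because it need not learn which of the omitted elements are its own errors. The saving depends on choosing the subset from a codebook, across many errors at once. An $\ell$-local encoder pays about $B_\ell$ bits for each error of Decoder 2, which is the cost of locating that error to within $\ell$ positions. Once this cost exceeds $\lambda$, successive compression is better.

## IV. Local Encoders for Arbitrary Sources

### A. Worst-Case Rate Loss

For $r>0$, let
$$\rho(\ell,r)=\sup\{R_\ell/R:\ \text{finite sources with }R=r\}.$$

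*Theorem 3 (The locality threshold):* Put $x=\ell r$. There is an absolute constant $c>0$ such that
$$1+\frac{c}{1+x}\le\rho(\ell,r)\le\min\Big\{2,\ 1+\frac{6+\log(1+x)}{x}\Big\}.\tag{9}$$
If $x\le1/4$, then also
$$\rho(\ell,r)\ge2-\frac{3\log\log(1/x)+12}{\log(1/x)}.\tag{10}$$
Along any sequence of pairs $(\ell,r)$:

i) $\rho(\ell,r)\to1$ if and only if $\ell r\to\infty$;

ii) $\rho(\ell,r)\to2$ if and only if $\ell r\to0$.

The upper bounds hold with $R_\ell^\oplus$ in place of $R_\ell$. The lower bounds hold with $S_1$ restricted to be binary.

**Proof:** See Appendix C.

*Remark 2:* The bound $2$ is achieved by successive compression with linear binning. By Corollary 1 with $\beta=0$, it cannot be lowered for any fixed $\ell$, even if $S_1$ and $S_2$ are both binary. Thus the worst-case price of linearity in (2) is exactly two. □

*Remark 3:* The sources that prove the lower bounds in Theorem 3 depend on $\ell$ and $r$. For large $x$, the bounds on $\rho-1$ in (9) differ by a factor of order $\log x$, which we do not remove. Encoders of bounded algebraic degree in which every pair of letters interacts are not covered by Definition 2. □

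### B. Discussion

Sun and Jafar [8] showed that linear encoders are optimal for two decoders with arbitrary demands, provided that the demands and the side information are linear functions of a uniform vector. Theorems 1 and 2 show how far this fails for noisy side information, even with nested binary demands.

Separations between linear and nonlinear encoders are known in index coding with many receivers [9], [10]. They are also known in lossy compression, through a bound of Ancheta; see Wu [11] for that bound and Massey's question about it. These results concern linear maps over a field. The converse (6) allows any abelian group together with nonlinear preprocessing, and determines how much preprocessing is needed.

Our achievability proofs use the exponential representation of Li and El Gamal [12], and a rank estimate of the kind used there and in the Poisson matching lemma of Li and Anantharam [13]. The upper bound in (9) is an application of their method. Lemma 2 below is the standard telescoping form of the sum identity used in [5], [6]. The additional ingredient in the converse is the mirror coupling of Lemma 1, which turns a converse for unrestricted encoders into a stronger one for local encoders.

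## Appendix A
## Proof of Theorem 1

Throughout, $L=\log(1/\varepsilon_1)$. Since $\varepsilon_1\le\varepsilon_2$, we have $2\le\lambda\le L$.

### A. Proof of converse

For $F:\{0,1\}^n\to G$, define
$$\mathcal C(F)=\tfrac1n\big[H(F(X^n)|Z_2^n)+H(X^n|F(X^n),Z_1^n)\big].$$
For a sequence of reliable codes, Fano's inequality at both decoders gives
$$\begin{aligned}\log|G|&\ge H(W|Z_2^n)=I(W;S_2^n|Z_2^n)+H(W|S_2^nZ_2^n)\\&\ge nH(S_2)+H(W|S_2^nZ_2^n)+H(X^n|WS_2^nZ_1^n)-o(n).\end{aligned}$$
The sequence $S_2^n$ is independent of $(X^n,Z_1^n,Z_2^n)$. Fixing its value turns an $\ell$-local encoder into an $\ell$-local function of $X^n$. Hence
$$R_\ell\ge H(S_2)+\inf_F\mathcal C(F),\tag{11}$$
where the infimum is over all $n$ and all $\ell$-local $F$. The same holds for $R_\ell^\oplus$ with $G$ restricted accordingly.

*Mirror coupling:*

Fix $\eta\in[\varepsilon_2,1]$ and put $b=\log(\eta/\varepsilon_2)$. Let $(X_i,X_i',C_i)$ be i.i.d. with the following law.

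| Probability | $X$ | $X'$ | $C$ |
|---|---|---|---|
| $\varepsilon_2/2$ | 1 | 0 | $\ast$ |
| $\eta/2$ | 0 | 1 | $\ast$ |
| $(\eta-\varepsilon_2)/2$ | 1 | 0 | $\diamond$ |
| $(1-\eta)/2$ | 0 | 0 | 0 |
| $(1-\eta)/2$ | 1 | 1 | 1 |

Both $X$ and $X'$ are fair bits, and $\mathbb P(C\in\{\ast,\diamond\})=\eta$. By (4),
$$H(X|C)=\eta\,a(\varepsilon_2/\eta)\le\omega(b+2).\tag{12}$$

*Lemma 1:* If $F$ is $\ell$-local, then
$$H(F(X^n)|Z_2^n)\ge H(F(X^n)|C^n)-n(\ell-1)\eta H(X|C).$$

**Proof:** Let $Z'$ be the indicator of $C\in\{\ast,1\}$. By the table, $(X',Z')$ has the law of $(X,Z_2)$. Thus
$$H(F(X^n)|Z_2^n)=H(F(X'^n)|Z'^n)\ge H(F(X'^n)|C^n).\tag{13}$$

Let $J$ be the set of indices $i$ such that $C_i=\ast$ and some neighbor of $i$ has its label in $\{\ast,\diamond\}$. This set is determined by $C^n$. We claim that $F(X^n)+F(X'^n)$ is determined by $(C^n,X_J)$. Consider one term $f_\alpha$ of $F$.

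- Suppose that $T_\alpha$ contains an index $i\notin J$ with $C_i=\ast$. All other indices of $T_\alpha$ have label $0$ or $1$, so the two sequences agree there and are known. At $i$, one sequence has a zero and the other a one. The sum $f_\alpha(X_{T_\alpha})+f_\alpha(X'_{T_\alpha})$ does not depend on which is which.
- Otherwise, every index of $T_\alpha$ lies in $J$ or has a label other than $\ast$. Both sequences are then known on $T_\alpha$, since $X_i'=1-X_i$ on $J$.

This proves the claim. It follows that
$$H(F(X^n)|C^n)\le H(F(X'^n)|C^n)+H(X_J|C^n).\tag{14}$$
By independence and the union bound, $\mathbb P(i\in J)\le d_i\eta\,\mathbb P(C=\ast)$. Therefore
$$H(X_J|C^n)=\sum_i\mathbb P(i\in J)\,H(X|C=\ast)\le n(\ell-1)\eta H(X|C).$$
Combining this with (13) and (14) proves the lemma. □

*Single-letterization:*

*Lemma 2:* Let $(X_i,Z_{1,i},A_i)$ be i.i.d., where $A$ is any finite random variable. Let $W$ be any function of $X^n$, and put $V_i=(Z_1^{i-1},A_{i+1}^n)$. Then
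$$H(W|A^n)+H(X^n|WZ_1^n)=\sum_{i=1}^n\big[I(W;X_i|A_iV_i)+H(X_i|WZ_{1,i}V_i)\big].\tag{15}$$
Given $V_i=v$, the $i$th summand equals $I(U;X|A)+H(X|UZ_1)$ for the test channel $P_{U|X}=P_{W|X_i,V_i=v}$.

**Proof:** The left side of (15) is $na+H(W|A^n)-H(W|Z_1^n)$. By telescoping, this equals
$$\sum_i\big[a+H(W|A_iV_i)-H(W|Z_{1,i}V_i)\big].$$
The variable $V_i$ is independent of $(X_i,Z_{1,i},A_i)$, and $(W,V_i)-X_i-(Z_{1,i},A_i)$ is a Markov chain. Subtracting $H(W|X_iV_i)$ from both entropies turns the summand into
$$a+I(W;X_i|A_iV_i)-I(W;X_i|Z_{1,i}V_i).$$
Since $a=H(X_i|Z_{1,i}V_i)$, this is the summand in (15). The last assertion follows from the same independence and Markov chain. □

*Evaluation of the single-letter bound:*

*Lemma 3:* For every test channel $P_{U|X}$,
$$I(U;X|C)+H(X|UZ_1)\ge\omega\big(\min\{b,\lambda\}-2\big).$$

**Proof:** Let $P_x$ be the law of $U$ given $X=x$. All expectations in this proof are under $U\sim P_1$. Put $\Lambda=P_0(U)/P_1(U)$ and $z=\log^+(1/\Lambda)\in[0,\infty]$. Note that $\mathbb E\Lambda\le1$.

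With $M=(\varepsilon_2P_1+\eta P_0)/(\varepsilon_2+\eta)$, we have
$$\begin{aligned}I(U;X|C)&=\tfrac{\varepsilon_2}2D(P_1\|M)+\tfrac\eta2D(P_0\|M)\\&\ge\omega\,\mathbb E\log\frac1{2^{-b}+\Lambda}\\&\overset{(a)}\ge\omega\,\mathbb E\big[\min\{b,z\}-\log(2+\Lambda)\big]\\&\overset{(b)}\ge\omega\big(\mathbb E\min\{b,z\}-2\big).\end{aligned}$$
Here (a) uses $2^{-b}+\Lambda\le2^{-\min\{b,z\}}(2+\Lambda)$, which is checked separately for $\Lambda\le1$ and $\Lambda>1$. Step (b) uses Jensen's inequality.

Keeping only the contribution of the event $\{X=1,Z_1=0\}$,
$$H(X|UZ_1)\ge\frac{\varepsilon_1}2\,\mathbb E\log\Big(1+\frac\Lambda{\varepsilon_1}\Big)\ge\omega\,\frac\lambda L\,\mathbb E(L-z)_+.$$
Finally, consider $\min\{b,z\}+\frac\lambda L(L-z)_+$. It is at least $b$ when $z\ge b$. It is at least $\lambda$ when $z<b$, because $\lambda\le L$. □

*Choice of $\eta$:*

Put $b=\min\{\lambda,B_\ell\}-\log\lambda$. If $b<0$, then (6) follows from $R_\ell\ge a$. Otherwise $B_\ell>0$, and $\eta=\varepsilon_22^b$ satisfies $\varepsilon_2\le\eta\le1/(\ell\lambda)$. By (12),
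$$(\ell-1)\eta H(X|C)\le\omega(\lambda+2)/\lambda\le2\omega.$$
Lemma 1, Lemma 2 with $A=C$, and Lemma 3 now give $\mathcal C(F)\ge\omega(b-4)$ for every $\ell$-local $F$. With (11), this proves (6). □

### B. Proof of achievability

The next two lemmas hold for every finite source.

*Binning:*

*Lemma 4:* If $k\le\ell$ and $T$ is a function of $S^k$, then
$$R_\ell^\oplus\le\max\Big\{H(S_1S_2|Y_1),\ H(S_2|Y_2)+\tfrac1k\big[H(T|S_2^kY_2^k)+H(S_1^k|TS_2^kY_1^k)\big]\Big\}.$$

**Proof:** Divide the source into blocks of length $k$. In each block, label the values of $(S_2^k,T)$ and of $S_1^k$ by binary strings. Apply a uniformly random binary matrix to each of the two concatenated label sequences. Use rates per block slightly above
$$\max_{j}H(S_2^kT|Y_j^k)\quad\text{and}\quad H(S_1^k|TS_2^kY_1^k),$$
respectively. By linear Slepian-Wolf coding [1], [3], both decoders recover the first sequence, and Decoder 1 then recovers the second, with vanishing average error. Fix good matrices.

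The output is a modulo-two sum of functions of single blocks, so the encoder is $k$-local. For $j=1$ the two rates add up to $kH(S_1S_2|Y_1)$. For $j=2$ they give the other term. □

*Block quantization:*

Let $Q(u|s^k)$ be a test channel with finite output $U$, and write $Z=(S_2^k,Y_2^k)$. Let $P(u|z)$ be a kernel such that $Q(\cdot|S^k)\ll P(\cdot|Z)$ almost surely. Following [12], [13], draw independent unit exponential variables $\xi_u$, independent of the source, and set
$$T=\arg\min_u\ \xi_u/Q(u|S^k).$$
Let $K$ be the position of $T$ when the values $u$ are sorted by increasing $\xi_u/P(u|Z)$. Put $w=Q(T|S^k)/P(T|Z)$.

*Lemma 5:* The variable $T$ has conditional law $Q(\cdot|S^k)$ given the source and side information, and
$$\mathbb E[K-1\,|\,S^k,Z,T]\le\sum_v\big(wP(v|Z)-Q(v|S^k)\big)_+.\tag{16}$$
For some fixed value of $\xi$, the resulting function $T$ of $S^k$ satisfies
$$H(T|S_2^kY_2^k)+H(S_1^k|TS_2^kY_1^k)\le H(K)+H(S_1^k|US_2^kY_1^k),\tag{17}$$
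where $H(K)$ is computed with $\xi$ random.

**Proof:** Condition on the source and side information, and omit them from the notation. The minimum of independent exponential variables with rates $Q(u)$ is attained at $u$ with probability $Q(u)$. Given $T=u$, the minimum $\tau$ is a unit exponential. Given $\tau$ as well, the variables $\xi_v-\tau Q(v)$, $v\ne u$, are unit exponentials.

The value $v$ precedes $u$ in the second ordering exactly when $\xi_v<\tau wP(v)$. This has conditional probability at most $\tau(wP(v)-Q(v))_+$. Summing over $v$ and using $\mathbb E\tau=1$ gives (16).

Since $(K,Z,\xi)$ determines $T$, we have $H(T|Z,\xi)\le H(K)$. Also $H(S_1^k|TS_2^kY_1^k,\xi)\le H(S_1^k|US_2^kY_1^k)$. Adding these and choosing a value of $\xi$ no worse than the average gives (17). □

*Application to the skew source:*

Use the test channel $Q_1$ from $X$ to $U\in\{0,1\}$ with $Q_1(0|0)=1$ and $Q_1(0|1)=1/\lambda$. Then
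$$I(U;X|Z_2)\le\mathbb E\,D\big(Q_1(\cdot|X)\,\|\,Q_1(\cdot|Z_2)\big)=\omega\log\lambda.$$
The bit $X$ is determined by $(U,Z_1)$ unless both are zero. By (4) and $2\le\lambda\le L$,
$$H(X|UZ_1)=a(\varepsilon_1/\lambda)\le\frac{\varepsilon_1}{2\lambda}(L+\log\lambda+2)\le3\omega.\tag{18}$$
Substitution in (3) proves (5).

Next, let $k=\min\{\ell,\lfloor1/\varepsilon_2\rfloor\}$. Then $k\omega\le1/2$ and $\log\frac1{k\varepsilon_2}\le B_\ell+1$. Apply Lemma 5 with
$$Q=Q_1^{\otimes k}(\cdot|X^k),\qquad P=Q_1^{\otimes k}(\cdot|Z_2^k).$$
Let $N$ be the number of positions at which $X^k$ and $Z_2^k$ differ. Then $\mathbb EN=k\omega$ and $w=\lambda^N$.

By (16), $K=1$ when $N=0$. When $N\ge1$, the conditional mean of $K$ is at most $1+\lambda^N\le(2\lambda)^N$. Hence
$$\mathbb P(K>1)\le k\omega,\qquad \mathbb E\log K\le k\omega\log(2\lambda).$$
Comparing the law of $K$ given $K>1$ with the pmf $1/(j(j-1))$, $j\ge2$, we obtain
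$$\begin{aligned}H(K)&\le h(k\omega)+2\,\mathbb E\log K\\&\le k\omega\Big(\log\frac e{k\omega}+2\log\lambda+2\Big)\\&\le k\omega\,(B_\ell+2\log\lambda+6).\end{aligned}$$
Lemma 4, (17) and (18) give $R_\ell^\oplus\le a+\omega(B_\ell+2\log\lambda+9)$. Lemma 4 with constant $T$ gives $R_\ell^\oplus\le2a\le a+\omega(\lambda+2)$. Together these prove (7). □

## Appendix B
## Proof of Theorem 2

### A. Proof of converse

The derivations of (11) and Lemma 2 did not use $\lambda\ge2$, so both apply. Since $\varepsilon_1=\varepsilon_2$,
$$(1-X,\,1-Z_2)\ \text{has the law of}\ (X,Z_1).\tag{19}$$

If $F$ is $1$-local, then $F(x^n)+F(\mathbf 1-x^n)$ is constant. By (19), $H(F(X^n)|Z_2^n)=H(F(X^n)|Z_1^n)$, so $\mathcal C(F)=a$. Then (11) gives $R_1\ge2a$.

Now let $F$ be $\ell$-local with values in $\mathbb F_2^m$. Apply Lemma 2 with $A=Z_2$ and $W=F(X^n)$. By (3), the $i$th summand given $V_i=v$ is at least $R-a$.

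Each symbol of $V_i$ reveals the corresponding bit of $X^n$ with probability $q=(1-\varepsilon)/2$, independently across positions. This happens when $Z_{1,j}=1$ for $j<i$, and when $Z_{2,j}=0$ for $j>i$. Suppose that $v$ reveals all neighbors of $i$, an event of probability $q^{d_i}$. Given $V_i=v$, we can write
$$W=W_0+X_ig,$$
where $g\in\mathbb F_2^m$ is a constant and $W_0$ is independent of $(X_i,Z_{1,i},Z_{2,i})$.

Since $2g=0$, complementing $X_i$ changes $W$ to $W+g$. By (19),
$$H(W|Z_{2,i},V_i=v)=H(W|Z_{1,i},V_i=v).$$
For such $v$ the summand therefore equals $a$, which is at least $R-a$ by (3). By Jensen's inequality,
$$\mathcal C(F)\ge R-a+(2a-R)\frac1n\sum_iq^{d_i}\ge R-a+(2a-R)q^{\ell-1}.$$
With (11), this gives the first inequality in (8).

### B. Proof of achievability

Lemma 4 with $k=1$ and constant $T$ gives $R_1\le2a$. It remains to show that $R<2a$. By (3), it suffices to find $U$ with $I(U;X|Z_1)>I(U;X|Z_2)$.

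Let $U$ be the product of $X$ and an independent Bernoulli$(\sigma)$ variable. For an input with $\mathbb P(X=1)=\pi$, this channel has mutual information
$$h(\sigma\pi)-\pi h(\sigma)=\sigma\pi\log(1/\pi)+o(\sigma)\qquad(\sigma\to0).$$
Therefore
$$I(U;X|Z_1)-I(U;X|Z_2)=\frac\sigma2\Big[\varepsilon\log\frac1\varepsilon-(1-\varepsilon)\log(1+\varepsilon)\Big]+o(\sigma).$$
The bracket is positive because $\ln(1/\varepsilon)>1-\varepsilon$ and $\varepsilon>\ln(1+\varepsilon)$. □

## Appendix C
## Proof of Theorem 3

### A. Proof of converse

Let $\lambda\ge2$ and $0<\varepsilon_2\le2^{-\lambda}/\ell$. Since $\varepsilon_2\log(1/\varepsilon_2)\ge\lambda\varepsilon_2$, there is $\varepsilon_1\in(0,\varepsilon_2]$ with $\varepsilon_1\log(1/\varepsilon_1)=\lambda\varepsilon_2$. The corresponding skew source has parameter $\lambda$ and $B_\ell\ge\lambda$. By (4) and (5), its rate satisfies
$$R\le\omega(\lambda+\log\lambda+5),$$
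and the right side of (6) exceeds $R$ by at least $\omega(\lambda-2\log\lambda-7)$.

Append to $S_2$ an independent finite variable of entropy $h_0$, observed by neither decoder. This adds $h_0$ both to (2) and to the right side of (11). We may thus raise the optimal rate to exactly $r$ while keeping the additive gap. Hence
$$\rho(\ell,r)\ge1+\frac\omega r(\lambda-2\log\lambda-7)\quad\text{whenever}\quad r\ge\omega(\lambda+\log\lambda+5).\tag{20}$$

If $x\le1/4$, take $\lambda=\log(1/x)$ and $\omega=r/(\lambda+\log\lambda+5)$. Then $\varepsilon_2=2\omega\le r=2^{-\lambda}/\ell$, and (20) gives (10). In particular, $\rho\ge37/32$ for $x\le2^{-32}$.

If $x>2^{-32}$, take $\lambda=32$ and $\omega=2^{-32}/(42\ell)$. Then (20) gives $\rho\ge1+2^{-34}/x$. These two cases prove the lower bound in (9).

### B. Proof of achievability

Fix a source with $R=r$, and let $U_0$ attain (2). Put $t=\ell\,I(U_0;S_1|S_2Y_2)$, so that $0\le t\le x$. By (2),
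$$H(S_2|Y_2)\le r-t/\ell,\qquad H(S_1|S_2Y_1)\le H(S_1S_2|Y_1)\le r.$$
Lemma 4 with $k=1$ and constant $T$ therefore gives
$$R_\ell^\oplus/r\le2-t/x.\tag{21}$$

Next, apply Lemma 5 with $k=\ell$, $Q=P_{U_0|S}^{\otimes\ell}$ and $P=P_{U_0|S_2Y_2}^{\otimes\ell}$. Then $\mathbb E\log w=t$. Let $\delta$ be the total variation distance between $Q(\cdot|S^\ell)$ and $P(\cdot|Z)$. The right side of (16) is at most $(w-1)_++\delta$. Thus
$$\begin{aligned}\mathbb E\log K&\overset{(a)}\le\mathbb E\log^+w+(\log e)\,\mathbb E\delta\\&\overset{(b)}\le t+2(\log e)\,\mathbb E\delta\\&\overset{(c)}\le t+3\min\{1,\sqrt t\}=:m(t).\end{aligned}$$
Here (a) uses Jensen's inequality. Step (b) uses
$$\mathbb E\log^+(1/w)\le(\log e)\,\mathbb E(1/w-1)_+\le(\log e)\,\mathbb E\delta.$$
Step (c) uses $\delta\le1$ and Pinsker's inequality.

For $\sigma>0$, compare the law of $K$ with the pmf proportional to $j^{-1-\sigma}$, whose normalizing sum is at most $1+1/\sigma$. This gives $H(K)\le t+\gamma(t)$, where
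$$\gamma(t)=\inf_{\sigma>0}\big[(1+\sigma)m(t)+\log(1+1/\sigma)\big]-t\ge0.$$
Since $m(t)\to0$ as $t\to0$ and $\sigma$ can be arbitrarily large, $\gamma(t)\to0=\gamma(0)$ as $t\to0$. For $t>0$, the choice $\sigma=1/m(t)$ gives
$$\gamma(t)\le4+\log(4+t)\le6+\log(1+t).$$
Lemma 4, (17) and (2) now yield
$$R_\ell^\oplus/r\le1+\gamma(t)/x.\tag{22}$$
Since $t\le x$, (21) and (22) prove the upper bound in (9).

Assertion i) follows from (9), and the "if" part of ii) follows from (10). For the remaining part, suppose that $\rho\to2$ while $x\ge x_0>0$ along a subsequence. Choose sources along it with $R_\ell/R\to2$. By (9), $x$ is bounded. Then (21) forces $t\to0$, and (22) gives $R_\ell/R\to1$, a contradiction. □
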